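# Signed Reserve Compensation for Selective Risk Control under Hölder Query Shifts: Beating Exchangeable Calibration When the Model Is Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that abstains on uncertain queries should meet its error target even when the mix of queries changes. We determine how much retention this costs when queries may be reweighted by $\beta$-Hölder functions of a $d$-dimensional embedding, with $0<\beta\le1$ and $s=\beta/d$. Our rule controls the marginal selection-conditioned error rate exactly, for every sample size, every i.i.d. law, and every such weight on which a fixed anchor threshold has a specified margin. It compensates for risk with an unbiased statistic that is allowed to be negative. When the data follow a given regular reference model, the rule loses $O(n^{-\gamma})$ retention against the oracle, where $\gamma=2s/(1-s)$ for $s\le1/4$ and $\gamma=(1+4s)/(2+4s)$ otherwise, with an extra factor $\log^2n$ at $s=1/4$. For a sufficiently small fixed margin, we prove that this exponent is optimal and find the optimal rate under small model errors. At the same model and margin, every rule valid under exchangeability loses at least order $n^{-\min\{s,\,2s/(2s+1)\}}$. Every high-probability rule, including Learn then Test, typically loses at least order $n^{-\min\{2s,\,1/2\}}$. Both losses are polynomially larger for every $s$. The separation from exchangeability also holds for prediction sets in an explicit model, with no margin assumption on the data.

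## 1 Introduction

Selective prediction lets a large language model decline questions that it is likely to answer wrongly. A threshold calibrated on one population, however, can miss its error target once some topics become more frequent. A useful guarantee should therefore cover a family of query distributions. Since frequent abstention makes such a guarantee easy to meet, the main question is how many answers it must cost.

We study the marginal *selection-conditioned error rate* (SCER), the probability that an accepted answer is wrong, averaged over calibration and testing. Wang et al. (2026b) control it for one population through SC-LEC, which spends the negative risk, or *reserve*, of a safe anchor threshold. Their study involves three kinds of guarantee. Their risk decomposition uses exchangeability, their explicit certificates use i.i.d. sampling, and their baseline, Learn then Test, holds with high probability. The baseline retains more in 51 of their 60 settings. This leaves open whether a marginal guarantee is intrinsically cheaper, and whether independence offers anything that exchangeability does not.

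We answer both questions for Hölder query shifts near a regular reference model, using **signed reserve compensation (SRC)**. We bound the risk on all reweighted populations by one quadratic function of the unknown law. We estimate that function without bias and move the threshold by the estimate. When the estimate is negative, the rule accepts more answers. These fluctuations cancel to first order, so their cost in retention is their variance rather than their standard deviation. Occasional use of the anchor covers all second-order effects.

This gives three results. First, SRC has exact finite-sample validity under i.i.d. sampling and an anchor margin, however wrong the reference model is. Second, for small fixed margins and sufficiently accurate models, its retention loss is optimal among all rules with this guarantee, up to constants except for logarithms at one critical smoothness. Third, when the model is correct, exchangeable and high-probability guarantees both cost polynomially more. For Lipschitz shifts of a two-dimensional embedding, SRC loses order $n^{-3/4}$, while either alternative loses at least order $n^{-1/2}$. The exchangeable lower bound covers every method whose guarantee needs only exchangeability and the margin.

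## 2 Related Work

**Selective Prediction and Risk Calibration.** Wang et al. (2026a) express SCER control as a linear constraint. Its loss is non-monotone, so conformal risk control (Angelopoulos et al., 2024) does not apply directly. Remedies include testing (Angelopoulos et al., 2025), grid corrections (Aldirawi et al., 2026), and stability bounds (Angelopoulos, 2026). We take the anchor assumption and the idea of spending its reserve from Wang et al. (2026b). Another version of that preprint spends the reserve sequentially under exchangeability (Wang et al., 2026c). These works do not give optimal retention rates over a class of shifts.

**Groups and Covariate Shifts.** Barber et al. (2021) establish limits on conditional coverage. Gibbs et al. (2025) obtain exact coverage over finite-dimensional classes of shifts and quantify the coverage error for infinite-dimensional ones. Areces et al. (2024) prove lower bounds for coverage conditional on the sample. Salem et al. (2026) and Aldirawi and Guo (2026) control risk over prespecified groups. Our guarantee is exact over an infinite-dimensional class.

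**Independence and Exchangeability.** Bai and Ramdas (2026) characterize exchangeable risk control through augmented samples. For ordinary marginal coverage, conformal prediction is known to be nearly universal among i.i.d.-valid methods, although some improvements exist (Nouretdinov et al., 2003; Vovk, 2025). The closest use of independence is by Lee and Barber (2021), who exploit repeated covariate values for distribution-free inference on a regression function.

Unbiased quadratic statistics, and their transition at smoothness $d/4$, are classical in estimation, testing, and confidence sets (Bickel and Ritov, 1988; Ingster and Suslina, 2003; Robins and van der Vaart, 2006). Our lower bounds use the sign mixtures of that literature and a change of measure in the style of Brown and Low (1996). Our contribution is to use such a statistic directly as a signed correction, while keeping exact validity.

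## 3 Method

We give a general compensation theorem, construct a certificate for Hölder weights, and determine its retention. Appendix A contains the proofs.

### 3.1 Problem Setup and Three Guarantees

An observation $W=(X,U,E)$ consists of a query embedding $X\in[0,1]^d$, an uncertainty score $U\in[0,1]$, and an error indicator $E\in\{0,1\}$. A rule maps calibration data $D=(W_1,\dots,W_n)$, and possibly a random seed, to acceptance probabilities $a_D(x,u)$. Let $S$ indicate acceptance of the test observation $W_N$, where $N=n+1$. Retention is $\mathbb E[S]$.

Fix a target $\alpha\in(0,1)$ and $\beta\in(0,1]$. Put $s=\beta/d$ and

$$
\mathcal W=\{w:[0,1]^d\to[0,1]\ :\ |w(x)-w(x')|\le\|x-x'\|_\infty^\beta\}.
$$

When test queries are reweighted by $w$, the SCER is $\mathbb E[w(X_N)E_NS]/\mathbb E[w(X_N)S]$. Whenever it is defined, it is at most $\alpha$ exactly when

$$
\mathcal R_w:=\mathbb E[w(X_N)(E_N-\alpha)S]\le0 .
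$$

Fix an anchor threshold $\lambda_0$ and $\eta\in(0,1)$. A law and a weight *have margin $\eta$* if

$$
\mathbb E[w(X_N)(E_N-\alpha)\mathbf 1\{U_N\le\lambda_0\}]\le-\eta. \tag{1}
$$

Some condition of this kind is needed. If errors are independent of the query and have probability above $\alpha$, any rule that ever accepts misses the target (Wang et al., 2026b). We call a rule:

- **i.i.d.-valid** if $\mathcal R_w\le0$ for all i.i.d. laws and $w\in\mathcal W$ satisfying (1);
- **exchangeably valid** if the same holds for all exchangeable laws of $W_{1:N}$;
- **$\delta$-PAC** if, for each i.i.d. law and $w\in\mathcal W$ satisfying (1), the weighted risk of the fitted $a_D$ is positive with probability at most $\delta$.

### 3.2 Signed Reserve Compensation

By a *kernel* we mean $K(W,W')=\langle\Phi(W),\Phi(W')\rangle$ for a bounded finite-dimensional feature map $\Phi$. Define

$$
\widehat T=\binom n2^{-1}\sum_{i<l}K(W_i,W_l),\qquad
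\widehat V=\binom n2^{-1}\sum_{i<l}\frac{K(W_i,W_l)^2}{n^2},
$$

with means $T$ and $V$. Under i.i.d. sampling, $T=\|\mathbb E\Phi\|^2\ge0$, although $\widehat T$ may be negative.

**Theorem 1 (Signed compensation).** *Let $W_{1:n}$ be i.i.d. with $n\ge2$. Fix $b\in(0,1]$, set $A=(768/(\eta^3b))^2$, and suppose $|K|\le n^2/\sqrt A$. Let a random variable $R\le1$ satisfy*

$$
R\le\Delta-\bar w\,\widehat T+\tfrac12bT+\tfrac12\eta\,\Gamma, \tag{2}
$$

*where $\bar w\in[b,1]$ is a constant, $\Gamma\ge0$, $\mathbb E\Delta=0$, and $\mathbb E\Delta^2\le\eta^2bT/16$. Then $q=\min\{1,\Gamma+A\widehat V\}$ satisfies*

$$
\mathbb E[(1-q)R-q\eta]\le0 .
$$

In our application, $R$ is the risk of a fitted candidate given $D$, and the anchor replaces the candidate with probability $q$. The term $bT/2$ bounds an unknown bias, which $-\bar w\widehat T$ removes on average. No small-variance assumption on $\widehat T$ is needed, because a law that makes it unstable also increases use of the anchor. Appendix A.1 gives the proof.

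### 3.3 An Explicit Multiscale Certificate

The rule takes a family of thresholds $\lambda(x,t)$ for $|t|\le t_0\le1$, and a tuning parameter $\rho\in[2/(n\eta^2),1]$. The family is meant to produce risk $t$ per unit volume of queries. Validity does not require that it does. Write

$$
G_t(W)=(E-\alpha)\mathbf 1\{U\le\lambda(X,t)\},\qquad
\dot G_\tau=(G_\tau-G_0)/\tau,
$$

where $\tau$ ranges over $\mathcal T=\{\pm t_02^{-l}:l=0,1,\dots,\ 2^{-l}\ge\sqrt\rho\}$. Under a law $Q$, the errors in the family's level and slopes are the signed measures

$$
\nu_0(I)=\mathbb E_Q[G_0\mathbf 1_I(X)],\qquad
\nu_\tau(I)=\mathbb E_Q[\dot G_\tau\mathbf 1_I(X)]-|I|,
$$

where $|I|$ denotes volume.

**Scales.** Let $\mathcal I_j$ partition the cube into $M_j=2^{jd}$ dyadic cells. Let $k$ be the largest level with $M_k\le n\rho$, and let $J$ be the smallest level above $k$ with $M_J^{-s}\le\rho$. Set

$$
\|\nu\|_j^2=M_j\sum_{I\in\mathcal I_j}\nu(I)^2,\qquad
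[\nu]^2=\sum_{j=k+1}^J\frac{M_j^{-2s}}{\omega_j}\|\nu\|_j^2,
$$

with $\omega_j=(j-k)^{-2}+(J+1-j)^{-2}$. The certificate is

$$
\Theta(Q)=7\rho+\frac{[\nu_0]^2}{\rho}+\sum_{\tau\in\mathcal T}\bigl(\|\nu_\tau\|_k^2+[\nu_\tau]^2\bigr). \tag{3}
$$

**Kernel.** Write $X\sim_jX'$ when two queries share a cell of $\mathcal I_j$. The quantities $\|\nu_0\|_j^2$ and $\|\nu_\tau\|_j^2$ are the means of

$$
\begin{aligned}
K_{j,0}&=M_jG_0(W)G_0(W')\mathbf 1\{X\sim_jX'\},\\
K_{j,\tau}&=M_j\dot G_\tau(W)\dot G_\tau(W')\mathbf 1\{X\sim_jX'\}-\dot G_\tau(W)-\dot G_\tau(W')+1 .
\end{aligned}
$$

These are kernels, with features $\sqrt{M_j}\,G_0\mathbf 1_I$ and $\sqrt{M_j}\,(\dot G_\tau\mathbf 1_I-|I|)$ indexed by $I\in\mathcal I_j$. Put $b=(\eta/2)^{1+1/s}$. Substitute these kernels for the squared norms in (3) and multiply by $2/b$. The result is a kernel $K$ whose mean is $T=2\Theta(Q)/b$ under every $Q$.

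**Algorithm 1 (SRC).** If $\rho$ is outside its allowed range or $\sup|K|>n^2/\sqrt A$, use the anchor. Both checks are independent of the data. Otherwise:

1. Define a step function $\hat t$ whose value on $I\in\mathcal I_k$ is
$$
\hat t_I=-\frac{M_k}{n}\sum_{i=1}^nG_0(W_i)\mathbf 1_I(X_i)-\widehat T .
$$
2. Clip $\hat t_I$ to $[-t_0,t_0]$, obtaining $\bar t_I$. Let $\tau_I\in\mathcal T$ have the sign of $\bar t_I$ (positive at zero) and the smallest magnitude that is at least $|\bar t_I|$.
3. Define the *candidate* on $I$ to use threshold $\lambda(x,\tau_I)$ with probability $\bar t_I/\tau_I$, and $\lambda(x,0)$ otherwise.
4. Use the anchor with probability
$$
q=\min\Bigl\{1,\ \frac{10\|\hat t\|^2}{\eta t_0}+A\widehat V\Bigr\},
$$
and the candidate otherwise. Norms of functions are in $L^2([0,1]^d)$.

**Theorem 2 (Exact control under query shifts).** *For every measurable threshold family, every $n\ge2$, and every $\rho>0$, SRC is i.i.d.-valid.*

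The law may have atoms, tied scores, and an arbitrary error probability. The proof in Appendix A.2 uses only that all losses lie in $[-\alpha,1-\alpha]$. It therefore also covers routing policies and prediction sets.

### 3.4 Optimal Retention

Let $r^*(P)$ be the supremum of retention over acceptance functions with nonpositive risk under $P$ for all $w\in\mathcal W$. A rule's regret is $\operatorname{Reg}(P)=r^*(P)-\mathbb E_P[S]$.

A reference model $P_0$ is **regular** if, for some $\kappa\in(0,1)$:

- $(X,U)$ has a density $f_0$ with values in $[\kappa,1/\kappa]$;
- $P_0(E=1\mid X,U)=U$;
- the equation $\int_0^\lambda(u-\alpha)f_0(x,u)\,du=0$ has a root $\lambda^*(x)\in(\alpha,1-\kappa]$ that is $\beta$-Hölder with constant $1/\kappa$.

An example is $f_0\equiv1$ with $\alpha<1/2$, where $\lambda^*=2\alpha$. Given a regular model, we take $\lambda_0=\alpha$ and define $\lambda(x,t)>\alpha$ by

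$$
\int_0^{\lambda(x,t)}(u-\alpha)f_0(x,u)\,du=t. \tag{4}
$$

This is possible for a sufficiently small constant $t_0$.

Let $\mathcal N_\varepsilon=\{P:|dP/dP_0-1|\le\varepsilon\}$. All competing rules may know $P_0$ and $\varepsilon$. Positive constants $c,C$, and the meaning of "large $n$", depend only on $\alpha,\beta,d,\kappa,\eta$. Define

$$
\gamma=\begin{cases}\dfrac{2s}{1-s},&s\le1/4,\\[2mm]\dfrac{1+4s}{2+4s},&s\ge1/4,\end{cases}
\qquad
\rho_n(\varepsilon)=n^{-\gamma}+(\varepsilon n^{-s})^{1/(1+s)} .
$$

Put $\ell_n=\log^2n$ if $s=1/4$, and $\ell_n=1$ otherwise.

**Theorem 3 (The cost of i.i.d. validity).** *Let $P_0$ be regular.*

*(a) There is a constant $C_0$ such that, for $0\le\varepsilon\le1/2$, SRC with family (4) and $\rho=C_0\ell_n\rho_n(\varepsilon)$ satisfies*

$$
\sup_{P\in\mathcal N_\varepsilon}\operatorname{Reg}(P)\le C\{\ell_n\rho_n(\varepsilon)+\varepsilon^2\log n\}.
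$$

*(b) There is $\eta_0=\eta_0(\alpha,\kappa)>0$ such that, for $\eta\le\eta_0$, large $n$, and $0\le\varepsilon\le n^{-s/(2s+1)}/\log n$, every i.i.d.-valid rule satisfies*

$$
\sup_{P\in\mathcal N_\varepsilon}\operatorname{Reg}(P)\ge c\,\rho_n(\varepsilon).
$$

In the range of part (b), $\varepsilon^2\log n\le\rho_n(\varepsilon)$. The bounds therefore match up to constants when $s\ne1/4$.

The exponents come from two costs. Correcting $M$ cells separately costs $M/n$ retention. Compensating for uncorrected errors at resolution $M$ requires a statistic with variance of order $M^{1-4s}/(n\rho)^2$. The coarsest uncorrected scale dominates when $s>1/4$, and the finest dominates when $s<1/4$. Appendices A.3 and A.4 prove the two bounds.

### 3.5 Anchor Certification and Implementation

As in Wang et al. (2026b), an independent sample can replace knowledge of the margin. Fix $\mathcal W'\subseteq\mathcal W$ and a finite $\eta$-net inside it for the supremum norm. On $m$ further observations, check that the mean weighted anchor loss is at most $-3\eta$ for every net weight. Run SRC if the check passes, and abstain otherwise.

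**Corollary 1 (Unknown margin).** *Under every i.i.d. law, this procedure has $\mathcal R_w\le e^{-2m\eta^2}$ for all $w\in\mathcal W'$. If all these weights have margin $4\eta$, certification costs at most $Ce^{-2m\eta^2}$ retention.*

Given the threshold family, fitting SRC takes $O(n^2\log^2n)$ operations. The kernel only compares cell memberships, so the fine partitions need not be stored.

## 4 Comparison of Guarantees

### 4.1 Exchangeable and High-Probability Calibration

**Theorem 4 (Lower bounds for the other guarantees).** *Let $P_0$ be regular, $\eta\le\eta_0$, and $n$ large.*

*(a) Every exchangeably valid rule has*

$$
\operatorname{Reg}(P_0)\ge c\,n^{-\min\{s,\,2s/(2s+1)\}}.
$$

*This holds even if validity is required only for exchangeable laws whose pairs $(X_i,U_i)$ are i.i.d. with the known density $f_0$.*

*(b) For a $\delta$-PAC rule with $\delta\le0.1$, the fitted retention is at most $r^*(P_0)-cn^{-\min\{2s,1/2\}}$ with $P_0$-probability at least $0.7$. Moreover, $\operatorname{Reg}(P_0)\ge cn^{-\min\{2s,1/2\}}-\delta$.*

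Both exponents are strictly below $\gamma$. The polynomial gain over exchangeability also survives model error $\varepsilon=n^{-a}$ for any $a>s/(2s+1)$, which includes the parametric accuracy $a=1/2$.

| Dimension | I.i.d.-valid, optimal order | Exchangeably valid, at least | $1/n$-PAC, at least |
|---|---|---|---|
| $1$ | $n^{-5/6}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $2$ | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3$ | $n^{-7/10}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $4$ | $n^{-2/3}$, up to $\log^2n$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $d\ge5$ | $n^{-2/(d-1)}$ | $n^{-1/d}$ | $n^{-2/d}$ |

*Table 1: Regret for Lipschitz weights at a correct regular model, with fixed $\eta\le\eta_0$.*

The source of the gap is conditioning. If a sample from $P_0$ is conditioned on the signs of its cellwise fluctuations, it remains exchangeable, but those fluctuations become biases. Averaging over the signs returns exactly $P_0$, so the alternatives leave no trace on average. An i.i.d. law with the same biases raises the mean of $\widehat T$. Appendix A.5 turns this observation into part (a).

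### 4.2 Prediction Sets

For coverage, the whole response space is an anchor under every law. The separation then needs no margin assumption.

**Corollary 2 (Separation for weighted coverage).** *Consider possibly randomized prediction sets $\mathcal C$ for $Y\in[0,1]$ that satisfy*

$$
\mathbb E[w(X_N)(\mathbf 1\{Y_N\notin\mathcal C(X_N)\}-\alpha)]\le0
\quad\text{for all }w\in\mathcal W\text{ with }w\ge\tfrac14. \tag{5}
$$

*Evaluate expected length when $X$ is uniform and $Y$ is independent of $X$ with density $2(1-y)$, so that the oracle length is $1-\sqrt\alpha$. Some rule satisfying (5) under all i.i.d. laws has excess length $O(\ell_nn^{-\gamma})$. Every rule satisfying (5) under all exchangeable laws has excess length $\Omega(n^{-\min\{s,2s/(2s+1)\}})$.*

## 5 Conclusion

Signed compensation turns an unbiased quadratic statistic and an anchor margin into exact marginal SCER control over Hölder query shifts. For small fixed margins and sufficiently accurate regular models, it attains the optimal retention exponent under i.i.d. sampling. When the model is correct, neither exchangeable nor high-probability calibration can match that exponent.

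These are results about rates. The constants are large, and we report no experiments. The rule is randomized, and its optimal tuning uses a bound on the model error, although its validity does not. The guarantee averages over calibration and does not certify each fitted threshold.

## A Proofs

Theorems 1 and 2 are proved in A.1 and A.2, Theorem 3 in A.3 and A.4, Theorem 4 in A.5, and the corollaries in A.6.

### A.1 Signed Compensation

**Lemma 1 (Kernel variance).** *For any kernel and i.i.d. data, $\operatorname{Var}\widehat T\le4\sqrt V\,T+4V$. Hence $\mathbb E\widehat T^2\le(T+2\sqrt V)^2$.*

*Proof.* Let $\bar\Phi=\mathbb E\Phi$ and $\Sigma=\mathbb E[\Phi\Phi^\top]$. Then $\|\bar\Phi\|^2=T$ and $\|\Sigma\|_F^2=\mathbb EK^2=n^2V$. The variance formula for a U-statistic gives

$$
\operatorname{Var}\widehat T\le\frac4n\,\bar\Phi^\top\Sigma\bar\Phi+\frac{2\,\mathbb EK^2}{n(n-1)}\le4\sqrt V\,T+4V.\qquad\square
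$$

*Proof of Theorem 1.* If $\mathbb Eq\ge1-\eta/2$, then $R\le1$ gives

$$
\mathbb E[(1-q)R-q\eta]\le\eta/2-\eta(1-\eta/2)\le0.
$$

Assume from now on that $\mathbb Eq<1-\eta/2$.

**The anchor probability controls the variance.** Let $H=A\widehat V\ge0$ and $m=\mathbb EH=AV$. This is the U-statistic of $AK^2/n^2$, which is a kernel because $K^2$ has feature map $\Phi\otimes\Phi$. Its values lie in $[0,n^2]$, so its second moment is at most $n^2m$. Lemma 1 gives $\mathbb EH^2\le m(\sqrt m+2)^2$. By Cauchy–Schwarz, $m^2\le\mathbb E[H/(1+H)]\,\mathbb E[H(1+H)]$. Since $q\ge H/(1+H)$,

$$
\mathbb Eq\ge\frac{m}{(\sqrt m+3)^2}\ge1-\frac6{\sqrt m+3}.
$$

It follows that $\sqrt m+3<12/\eta$, and then that $m\le144\,\mathbb Eq/\eta^2$. The value of $A$ now gives

$$
8\sqrt V\le\eta^2b/8,\qquad 8V\le\eta^2\,\mathbb Eq/4.
$$

The variable $Z=\Delta-\bar w(\widehat T-T)$ has mean zero. By Lemma 1,

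$$
\mathbb EZ^2\le2\,\mathbb E\Delta^2+8\sqrt V\,T+8V\le\frac{\eta^2}4(bT+\mathbb Eq). \tag{6}
$$

**The reserve covers the variance.** By (2), $R\le Z-bT/2+\eta\Gamma/2$. Also $(1-q)\Gamma\le q$ and $\mathbb E(1-q)>\eta/2$. Therefore

$$
\mathbb E[(1-q)R-q\eta]\le-\mathbb E[qZ]-\frac{\eta bT}4-\frac\eta2\,\mathbb Eq .
$$

Since $0\le q\le1$, we have $-qZ\le\eta q/4+Z^2/\eta$. The right side is thus at most $\mathbb EZ^2/\eta-\eta(bT+\mathbb Eq)/4$, which is nonpositive by (6). $\square$

### A.2 The Multiscale Certificate

Let $R_w$ be the weighted risk of the candidate given $D$, and let $\bar w=\int w\,dx$.

**Lemma 2 (Risk expansion).** *For every i.i.d. law $Q$ and every $w\in\mathcal W$, there is a variable $\Delta$ with $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le1/n$ such that*

$$
|R_w-\Delta+\bar w\widehat T|\le\Theta(Q)+5\|\hat t\|^2/t_0 .
$$

*Proof.* Let $w_j$ be the Lebesgue average of $w$ on each cell of $\mathcal I_j$. At every point, $|w_j-w_{j-1}|\le2M_j^{-s}$ and $|w-w_J|\le\rho$.

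If $f$ is constant on the cells of $\mathcal I_j$, Cauchy–Schwarz gives $|\int f\,d\nu|\le\|f\|\,\|\nu\|_j$. Expand $w-w_k$ as a telescoping sum and use $\sum_j\omega_j\le4$. For $f$ constant on the cells of $\mathcal I_k$, this yields

$$
\Bigl|\int f(w-w_k)\,d\nu\Bigr|\le4\|f\|\,[\nu]+\rho\int|f|\,d|\nu|. \tag{7}
$$

Let $\tilde\nu$ agree with $\nu_{\tau_I}$ on each $I\in\mathcal I_k$. By the definition of the candidate,

$$
R_w=\int w\,d\nu_0+\int w\bar t\,dx+\int w\bar t\,d\tilde\nu .
$$

For the first term, (7) with $f=1$ gives

$$
\Bigl|\int(w-w_k)\,d\nu_0\Bigr|\le4[\nu_0]+\rho\le[\nu_0]^2/\rho+5\rho.
$$

For the second, $|\int w(\bar t-\hat t)\,dx|\le\|\hat t\|^2/(4t_0)$, because $(|t|-t_0)_+\le t^2/(4t_0)$.

For the third, $|\bar t_I|\le|\tau_I|\le1$ and $|G_\tau-G_0|\le1$ imply $|\bar t_I|\,|\tilde\nu|(I)\le Q(X\in I)+|I|$. Hence (7) gives

$$
\begin{aligned}
\Bigl|\int w\bar t\,d\tilde\nu\Bigr|
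&\le\|\hat t\|\bigl(\|\tilde\nu\|_k+4[\tilde\nu]\bigr)+2\rho\\
&\le\tfrac{17}4\|\hat t\|^2+\sum_{\tau\in\mathcal T}\bigl(\|\nu_\tau\|_k^2+[\nu_\tau]^2\bigr)+2\rho .
\end{aligned}
$$

The last step uses $\|\tilde\nu\|_j^2\le\sum_\tau\|\nu_\tau\|_j^2$ for $j\ge k$. Finally,

$$
\int w_k\,d\nu_0+\int w\hat t\,dx=\Delta-\bar w\widehat T,
\qquad
\Delta=\int w_k\,d\nu_0-\frac1n\sum_{i=1}^nw_k(X_i)G_0(W_i).
$$

This $\Delta$ has the stated moments. Adding the three errors proves the lemma. $\square$

*Proof of Theorem 2.* The anchor alone is valid, so suppose both initial checks pass. Fix $Q$ and $w$ satisfying (1). Then $\max w\ge\eta$. By Hölder continuity, $w\ge\eta/2$ on a set of volume at least $(\eta/2)^{d/\beta}$, so $\bar w\ge b$.

Lemma 2 gives (2) with $\Gamma=10\|\hat t\|^2/(\eta t_0)$. Since $bT=2\Theta(Q)\ge14\rho\ge28/(n\eta^2)$, the condition on $\Delta$ holds. Theorem 1 gives $\mathcal R_w\le\mathbb E[(1-q)R_w-q\eta]\le0$. $\square$

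### A.3 The Retention Upper Bound

**Lemma 3 (Size of the correction).** *Let $\rho=C_0\ell_n\rho_n(\varepsilon)$ and $\bar\rho=\rho+\varepsilon^2\log n\le1$. Suppose that, for all dyadic cells $I$ and all $\tau\in\mathcal T\cup\{0\}$,*

$$
P(X\in I)\le C|I|,\quad
P(X\in I,\,G_\tau\ne G_0)\le C|\tau||I|,\quad
|\nu_\tau(I)|\le C\varepsilon|I|. \tag{8}
$$

*For large $C_0$ and $n$, both initial checks pass. Under $P$, we then have $\mathbb E\|\hat t\|^2+\mathbb Eq\le C\bar\rho$, and $\mathbb ER_w\ge-C\bar\rho$ for all $w\in\mathcal W$.*

*Proof.* The range condition on $\rho$ holds for large $n$ because $\gamma<1$. By construction, $M_k\asymp n\rho$ and $M_J\le C\max\{n\rho,\rho^{-1/s}\}$. Also $J+|\mathcal T|\le C\log n$, and $\sum_{\tau\in\mathcal T}|\tau|^{-p}\le C\rho^{-p/2}$ for $p=1,2$. For each fixed real $p$, the choice of $\omega_j$ gives

$$
\Sigma_p:=\sum_{j=k+1}^J\frac{M_j^p}{\omega_j}\le
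\begin{cases}CM_k^p,&p<0,\\ C\log^3n,&p=0,\\ CM_J^p,&p>0.\end{cases}
$$

For $s<1$, the exponent $\gamma$ is the smaller of the two expressions in its definition. Consequently, for all $s\le1$ and $C_0\ge1$,

$$
(n\rho)^{-1-4s}\le\rho,\qquad \varepsilon(n\rho)^{-s}\le\rho,
\qquad\text{and, if }s<\tfrac12,\quad\rho^{1-1/s}\le n^2/C_0. \tag{9}
$$

**Supremum of the kernel.** We have $|K_{j,0}|\le M_j$ and $|K_{j,\tau}|\le4M_j/\tau^2$. Thus

$$
\sup|K|\le\frac{C(M_k+\Sigma_{1-2s})}{\rho}\le Cn\log^3n+\frac{Cn^2}{C_0},
$$

with $C$ independent of $C_0$. The second check therefore passes for large $C_0$ and $n$.

**Mean.** By (8), $\|\nu_\tau\|_j\le C\varepsilon$ for all $j$ and $\tau$. By (9),

$$
T\le C\bigl(\rho+\varepsilon^2\Sigma_{-2s}/\rho+\varepsilon^2\log n\bigr)\le C\bar\rho .
$$

**Second moment.** By (8), $\mathbb E[\dot G_\tau^2\mathbf 1_I]\le C|I|/|\tau|$. Summing over cells gives $\mathbb EK_{j,0}^2\le CM_j$ and $\mathbb EK_{j,\tau}^2\le CM_j/\tau^2$. Minkowski's inequality yields

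$$
V\le\frac C{n^2}\Bigl(\frac{M_k}\rho+\frac{\Sigma_{1/2-2s}^2}{\rho^2}\Bigr)
\le\frac Cn+\frac{C\,\Sigma_{1/2-2s}^2}{(n\rho)^2}.
$$

The last term is bounded by a constant times:

- $(n\rho)^{-1-4s}$ if $s>1/4$;
- $(n\rho)^{-1-4s}+\rho^{2-1/s}/n^2$ if $s<1/4$;
- $\log^6n/(n\rho)^2$ if $s=1/4$.

Each is $O(\rho)$, by (9) and the definition of $\ell_n$. Hence $V\le C\rho$.

Lemma 1 now gives

$$
\mathbb E\|\hat t\|^2\le2\bigl(\|\nu_0\|_k^2+M_k/n\bigr)+2(T+2\sqrt V)^2\le C\bar\rho .
$$

The bound on $\mathbb Eq$ follows from its definition. Lemma 2 gives $\mathbb ER_w\ge-T-\Theta(P)-C\,\mathbb E\|\hat t\|^2\ge-C\bar\rho$. $\square$

**A retention identity.** The integral in (4) is at most $-\kappa\alpha^2/2$ when its upper limit is $\alpha$. For small $t_0$, the density bounds therefore give $\lambda(x,t)\ge\alpha+c$ and $|\lambda(x,t)-\lambda^*(x)|\le C|t|$. Set

$$
\mu(x)=1/(\lambda^*(x)-\alpha).
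$$

This function is Hölder, with $1\le\mu\le C$. Fix $c_0=c_0(\alpha,\kappa)\in(0,1/2]$ such that $2c_0\mu\in\mathcal W$.

For a law $P$, write $\bar g=\mathbb E_P[E\mid X,U]-\alpha$. Every acceptance function $a$ satisfies

$$
\mathbb E_P[a]=\mathbb E_P(1-\mu\bar g)_+-\Lambda_P(a)+\mathbb E_P[\mu\bar ga], \tag{10}
$$

where $\Lambda_P(a)=\mathbb E_P\bigl[\,|1-\mu\bar g|\,|a-\mathbf 1\{\mu\bar g\le1\}|\,\bigr]\ge0$. In particular, $r^*(P)\le\mathbb E_P(1-\mu\bar g)_+$.

*Proof of Theorem 3(a).* Regret is at most one, so we may assume that $\bar\rho\le1$ and $n$ is large. Under $P_0$, all the measures $\nu_\tau$ vanish by (4). The event $G_\tau\ne G_0$ confines $U$ to an interval of length $C|\tau|$. Hence every $P\in\mathcal N_\varepsilon$ satisfies (8).

For such a law, $|\bar g-(U-\alpha)|\le C\varepsilon$. On a cell $I$, the candidate can disagree with $\mathbf 1\{\mu\bar g\le1\}$ only if $|U-\lambda^*(X)|\le C(|\tau_I|+\varepsilon)$. On that event, $|1-\mu\bar g|\le C(|\tau_I|+\varepsilon)$. Since $|\tau_I|\le2|\hat t_I|+2\sqrt\rho$, the candidate has

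$$
\Lambda_P\le C(\|\hat t\|^2+\rho+\varepsilon^2).
$$

Using the anchor costs at most $\mathbb Eq$ retention. By (10) and Lemma 3,

$$
\operatorname{Reg}(P)\le\mathbb E\Lambda_P-c_0^{-1}\,\mathbb ER_{c_0\mu}+\mathbb Eq\le C\bar\rho.\qquad\square
$$

### A.4 The I.I.D. Lower Bound

We first describe the alternatives used in all the selective-prediction lower bounds. A rule's random seed is included in $D$.

**Perturbed errors.** Set

$$
\chi(x,u)=\frac{\kappa\alpha}{6f_0(x,u)}\,\mathbf 1\{\alpha/3\le u\le2\alpha/3\}.
$$

For a function $\varphi(x)$ with $|\varphi|\le1$, let $P_\varphi$ have query density $f_0$ and error probability $u+\varphi(x)\chi(x,u)$. Since $\chi\le\frac12\min\{u,1-u\}$, this is a probability law, and $|dP_\varphi/dP_0-1|\le|\varphi|/2$.

For an acceptance function $a$, define

$$
y(x)=\int a\,(u-\alpha)f_0\,du,\qquad v(x)=\int a\,\chi f_0\,du .
$$

Its weighted risk under $P_\varphi$ is $\int w(y+\varphi v)\,dx$. Its retention $r(a)$ does not depend on $\varphi$. The oracle $a^*=\mathbf 1\{u\le\lambda^*(x)\}$ has $y=0$ and $v=v^*:=\kappa\alpha^2/18$. Writing $r_0=r^*(P_0)=r(a^*)$ and $\Lambda=\Lambda_{P_0}(a)$, we have

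$$
r_0-r(a)=\Lambda-\int\mu y,\qquad\|y\|^2+\|v-v^*\|^2\le C\Lambda. \tag{11}
$$

The identity is (10). For the inequality, put $e(x)=\int|a-a^*|\,du$. Then $|y|+|v-v^*|\le Ce$, while $\int|u-\lambda^*||a-a^*|\,du\ge e^2/4$.

**Oscillating weights.** Take a dyadic partition with $M$ cells. Let $\psi(x)\in[0,1]$ be $2M^{1/d}$ times the distance from $x$ to the boundary of its cell. Then $\int_I\psi^2=c_d/M$ for a constant $c_d>0$. For signs $\theta=(\theta_I)$, put $B_\theta=\theta_I\psi$ on $I$. Its Hölder constant is at most $2M^s$. Thus, for $0\le\zeta\le M^{-s}/2$,

$$
w_\theta=c_0(\mu+\zeta B_\theta)\in\mathcal W,\qquad w_\theta\ge c_0/2 .
$$

Every perturbed error probability is at most $\alpha$ for $u\le\alpha$, and equals $u$ for $u<\alpha/3$. All these laws and weights therefore have margin $\eta_0:=c_0\kappa\alpha^2/9$. For $0\le z\le1$, the risk under $P_{zB_\theta}$ with weight $w_\theta$, divided by $c_0$, is

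$$
\int\mu y+\int B_\theta(\zeta y+z\mu v)+\zeta z\int\psi^2v. \tag{12}
$$

*Proof of Theorem 3(b).* Let $\theta$ be uniformly distributed. We treat the two terms of $\rho_n(\varepsilon)$ separately.

**The term $n^{-\gamma}$.** Write $\mathsf r=\operatorname{Reg}(P_0)$, and let $\mathbb E_0$ denote expectation under $P_0$. Validity gives $\mathbb E_0\int\mu y\le0$. By (11),

$$
\mathbb E_0\Lambda\le\mathsf r,\qquad\mathbb E_0\int\mu y\ge-\mathsf r .
$$

We may assume that $\mathsf r$ is below a small constant.

Take $z\le1$ with $n^2z^4\le M$. Let $L_\theta$ be the likelihood ratio of $n$ observations from $P_{zB_\theta}$ relative to $P_0$. Put $\bar L=\mathbb E_\theta L_\theta$ and $F(x)=\mathbb E_\theta[L_\theta B_\theta(x)]$. Direct calculation gives

$$
\mathbb E_0[L_\theta L_{\theta'}]=\Bigl(1+z^2\sum_I\theta_I\theta'_Ip_I\Bigr)^n,
\qquad
p_I=\mathbb E_0\frac{\psi^2\chi^2\mathbf 1_I}{U(1-U)}\le\frac CM ,
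$$

and $\sum_Ip_I\le1/4$. Averaging over $\theta$ and $\theta'$,

$$
\mathbb E_0(\bar L-1)^2\le\prod_I\cosh(nz^2p_I)-1\le Cn^2z^4/M .
$$

For $x\in I$, average first over $\theta_I\theta'_I$ and apply the mean value theorem. This gives

$$
\mathbb E_0F(x)^2\le nz^2p_I\,e^{nz^2p_I}\prod_{I'\ne I}\cosh(nz^2p_{I'})\le Cnz^2/M .
$$

Now apply validity to (12) and average over $\theta$:

$$
0\ge\mathbb E_0\Bigl[\bar L\int\mu y\Bigr]+\mathbb E_0\int F(\zeta y+z\mu v)+\zeta z\,\mathbb E_0\Bigl[\bar L\int\psi^2v\Bigr].
$$

Since $\mathbb E_0F(x)=0$, we may replace $v$ by $v-v^*$ in the middle term. By Cauchy–Schwarz and (11), the three terms are respectively at least

$$
-\mathsf r-\frac{Cnz^2}{\sqrt M}\sqrt{\mathsf r},\qquad
-C(\zeta+z)z\sqrt{\frac{n\,\mathsf r}M},\qquad
\zeta z\,(c_dv^*-C\sqrt{\mathsf r}).
$$

Their sum can be nonpositive only if

$$
\mathsf r\ge c\min\Bigl\{\zeta z,\ \frac{\zeta^2M}{n^2z^2},\ \frac Mn\Bigr\}.
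$$

Whenever $M^{1-s}\le n^2$, we may choose $\zeta=M^{-s}/2$ and $z=(M^{1-s}/n^2)^{1/3}$. Indeed, $z\le1$ and $n^2z^4/M=zM^{-s}\le1$. We obtain

$$
\mathsf r\ge c\min\{(M^{1-4s}/n^2)^{1/3},\ M/n\}.
$$

Let $M$ be the largest dyadic cell count not exceeding $n^{1/(2+4s)}$ if $s\ge1/4$, or not exceeding $n^{2/(1-s)}$ if $s<1/4$. In both cases, $\mathsf r\ge cn^{-\gamma}$.

**The term involving $\varepsilon$.** If $n\varepsilon<1$, this term is at most $1/n$ and is already covered. Otherwise, draw the data from $P_{\varepsilon B_\theta}\in\mathcal N_\varepsilon$, and let expectations include $\theta$.

Changing one sign changes the law of $D$ by Kullback–Leibler divergence at most $Cn\varepsilon^2/M$. The same bound holds for the mutual information $\mathrm I(\theta_I;D\mid\theta_{-I})$. By Jensen's and Pinsker's inequalities,

$$
\mathbb E\bigl(\mathbb E[\theta_I\mid D]\bigr)^2\le2\,\mathrm I(\theta_I;D\mid\theta_{-I})\le Cn\varepsilon^2/M .
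$$

Apply validity to (12) with $z=\varepsilon$, and combine it with (11). Using $\mathbb EB_\theta=0$ as before,

$$
\begin{aligned}
r_0-\mathbb Er(a_D)
&\ge\mathbb E\Lambda+c\zeta\varepsilon-C\bigl(\zeta\varepsilon\sqrt{n/M}+\varepsilon\bigr)\sqrt{\mathbb E\Lambda}\\
&\ge c\zeta\varepsilon-C\zeta^2n\varepsilon^2/M-C\varepsilon^2 .
\end{aligned}
$$

The threshold $\lambda(x,-v^*\varepsilon B_\theta(x))$ is defined for large $n$. It has zero risk for every weight under $P_{\varepsilon B_\theta}$, and it has $\Lambda\le C\varepsilon^2$. Averaging (11) over $\theta$ gives $\mathbb E\,r^*(P_{\varepsilon B_\theta})\ge r_0-C\varepsilon^2$. The average regret therefore obeys the last displayed lower bound, with a larger $C$.

Take $M\asymp(n\varepsilon)^{1/(1+s)}$ and $\zeta=c'M^{-s}$ for a small constant $c'$. The average regret is at least $c(\varepsilon n^{-s})^{1/(1+s)}-C\varepsilon^2$. In the stated range, $\varepsilon^2\le(\varepsilon n^{-s})^{1/(1+s)}/\log n$, which completes the proof. $\square$

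### A.5 The Exchangeable and PAC Lower Bounds

*Proof of Theorem 4(a).* Take $M\le N$. Draw $(X_i,U_i)_{i\le N}$ i.i.d. from $f_0$, together with independent uniform signs $\xi_i$. Given these, draw independent errors with probabilities $U_i+\xi_i\chi(X_i,U_i)$. After averaging over the signs, the observations are i.i.d. from $P_0$.

Let $f_X$ be the marginal density of $X$, and set

$$
H_I=\sum_{i=1}^N\xi_i\frac{\psi(X_i)\mathbf 1_I(X_i)}{f_X(X_i)},\qquad\theta_I=\operatorname{sign}H_I,
$$

breaking ties with independent fair coins. Given the queries, $\theta$ is uniform, so it is independent of them. Its definition is also invariant under permutations of the sample. Conditional on $\theta$, the observations are therefore exchangeable, their queries are i.i.d. from $f_0$, and $w_\theta$ has margin $\eta_0$.

Apply validity to each conditional law, average over $\theta$, and integrate out $U_N$. Since $\xi_N$ is independent of $(D,X_N,U_N)$,

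$$
0\ge\mathbb E\int\mu y+\zeta\,\mathbb E\Bigl[\frac{B_\theta(X_N)\{y(X_N)+\xi_Nv(X_N)\}}{f_X(X_N)}\Bigr].
$$

By (11) and exchangeability, the last expectation is at least

$$
\frac{v^*}N\sum_I\mathbb E|H_I|-C\sqrt{\mathbb E\Lambda}.
$$

Each $H_I$ is a sum of independent, centered, bounded variables. We have $\mathbb EH_I^2\asymp N/M$ and, because $M\le N$, $\mathbb EH_I^4\le C(N/M)^2$. Hölder's inequality gives

$$
\mathbb E|H_I|\ge(\mathbb EH_I^2)^{3/2}(\mathbb EH_I^4)^{-1/2}\ge c\sqrt{N/M}.
$$

Using (11) again,

$$
\operatorname{Reg}(P_0)\ge\mathbb E\Lambda+c\zeta\sqrt{M/N}-C\zeta\sqrt{\mathbb E\Lambda}
\ge c\zeta\sqrt{M/N}-C\zeta^2. \tag{13}
$$

Take $\zeta=c'M^{-s}$ with $c'$ small. Choose $M\asymp N$ if $s\le1/2$, and $M\asymp N^{1/(2s+1)}$ otherwise. $\square$

*Proof of Theorem 4(b).* Suppose first that $s\ge1/4$. Take the constant perturbation $\varphi\equiv z=c'/\sqrt n$, with $c'$ small enough that $P_z^n$ and $P_0^n$ are within $0.1$ in total variation. The PAC property under $P_z$ implies that $\int\mu(y+zv)\le0$ with $P_0$-probability at least $0.8$. On this event, (11) gives

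$$
r_0-r(a_D)\ge\Lambda+z(v^*-C\sqrt\Lambda)\ge v^*z-Cz^2\ge cn^{-1/2}.
$$

Now let $s<1/4$. Take $z=1$, $\zeta=M^{-s}/2$, and $M\asymp n^2$ large enough that two calibration queries share a cell with probability at most $0.1$. Draw $\theta$ uniformly and the data from $P_{B_\theta}$. When no cell is shared, the errors have their $P_0$ distribution. This mixture is therefore within $0.1$ of $P_0^n$ in total variation.

The middle term of (12) is linear in $\theta$, with coefficients of size at most $C/M$. Given $D$, the signs of unobserved cells are uniform, so their total contribution is nonnegative with probability at least $1/2$. The observed cells contribute at least $-Cn/M$. By the PAC property, the event

$$
\int\mu y+\zeta\int\psi^2v>Cn/M
$$

has mixture probability at most $0.2$, and hence $P_0$-probability at most $0.3$. Outside it, (11) gives

$$
r_0-r(a_D)\ge c\zeta-C\zeta^2-Cn/M\ge cn^{-2s}.
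$$

Finally, (11) and the PAC property under $P_0$ show that $r_0-r(a_D)\ge0$ with probability at least $1-\delta$. This difference is always at least $-1$, which gives the bound on regret. $\square$

### A.6 Certification and Prediction Sets

*Proof of Corollary 1.* If $w$ has margin $\eta$, independence and Theorem 2 give $\mathcal R_w\le0$. Otherwise, its nearest net weight has mean anchor loss above $-2\eta$. The weighted losses lie in an interval of length one, so Hoeffding's inequality bounds the passing probability, and hence $\mathcal R_w$, by $e^{-2m\eta^2}$. If all margins are at least $4\eta$, Hoeffding's inequality and a union bound over the net give the bound on the probability of abstaining. $\square$

*Proof of Corollary 2.* Let $\mathcal C^*=[0,1-\sqrt\alpha]$ and $\mu=1/(2\sqrt\alpha)$. Under the reference law, a set function $\mathcal C$ has excess length

$$
\Lambda-\mu\{P(Y\notin\mathcal C(X))-\alpha\},\qquad
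\Lambda=\int\!\!\int_{\mathcal C(x)\triangle\mathcal C^*}|1-2\mu(1-y)|\,dy\,dx. \tag{14}
$$

The integrand is proportional to the distance from $1-\sqrt\alpha$. As in (11), it follows that $P(Y\in\mathcal C(X)\triangle\mathcal C^*)\le C\sqrt\Lambda$.

**Upper bound.** Run SRC on the sets $[0,1-\sqrt{\alpha+t}\,]$, with $t_0=\min\{\alpha,1-\alpha\}/2$ and $G_t$ equal to the miscoverage indicator minus $\alpha$. The anchor $[0,1]$ has margin $\eta=\alpha/4$ for every law and every weight in (5). The proof of Theorem 2 therefore gives (5) under all i.i.d. laws.

The reference law satisfies (8) with $\varepsilon=0$, and the candidate has $\Lambda\le C(\|\hat t\|^2+\rho)$. Lemma 3 with $w\equiv1$, together with (14), bounds the expected excess length by $C\ell_nn^{-\gamma}$.

**Lower bound.** Draw $N$ observations from the reference law. Put $\xi_i=\mathbf 1\{Y_i\notin\mathcal C^*\}-\alpha$. For $M\le N$, set

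$$
H_I=\sum_{i=1}^N\xi_i\psi(X_i)\mathbf 1_I(X_i),\qquad\theta_I=\operatorname{sign}H_I,
$$

with $\operatorname{sign}0=1$. Conditional on $\theta$, the sample is exchangeable. Apply (5) with $w=(1+\zeta B_\theta)/2$ and $\zeta\le M^{-s}/2$, then average over $\theta$. This gives

$$
\alpha-\Pr\{Y_N\notin\mathcal C(X_N)\}\ge\frac\zeta N\sum_I\mathbb E|H_I|-C\zeta\sqrt{\mathbb E\Lambda}.
$$

The moment calculation in A.5 again gives $\mathbb E|H_I|\ge c\sqrt{N/M}$. By (14), the expected excess length obeys the lower bound (13). The same choices of $M$ and $\zeta$ finish the proof. $\square$
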